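# Honest Intervals and Bands of Oracle Length at Smooth Functions in Nonparametric Regression and Regression-Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust bias correction, bootstrap prepivoting and bias-aware critical values give competing confidence intervals for a regression function. We ask how short any interval can be. The benchmark is an oracle that is told the true function but must keep coverage over a prescribed class. We introduce a *reverse bootstrap*, which keeps the observed residuals and resamples the fit, and use it to make oracle procedures feasible.

Consider a scalar regressor with a regular design and any convex class with uniformly bounded second derivatives. We obtain a single interval, or band on a grid, that is asymptotically honest under unknown heteroskedastic errors with bounded fourth moments. If the variance function is continuous, its expected length is asymptotically at most that of the Gaussian oracle at every three times continuously differentiable function in the interior of the class. With Gaussian errors, no honest procedure is asymptotically shorter at any of these functions. The result extends to sharp regression-discontinuity designs and, for Gaussian errors of known variance, to intervals at interior points under monotonicity or convexity alone. The procedure is randomized and is defined through an optimization problem that we do not solve in closed form.

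Keywords: Nonparametric regression; Bootstrap; Honest inference; Efficiency bound; Regression-discontinuity.

## 1 Introduction

At bandwidths suited to estimation, the bias of a local polynomial estimator is comparable to its standard deviation. Robust bias correction (RBC), due to Calonico et al. (2014, 2018), subtracts a bias estimate and accounts for its variance. Cavaliere, Gonçalves, Nielsen and Zanelli (2026), henceforth CGNZ, show that RBC amounts to prepivoting a particular bootstrap in the sense of Beran (1987). They also show that prepivoting a different bootstrap gives intervals up to 17% shorter at the same bandwidth. This raises the question of where such improvements end, and whether there is a best procedure.

Pointwise validity cannot settle the question. These intervals are valid at the bandwidth $an^{-1/5}$ for every fixed $a$, and their length is proportional to $a^{-1/2}$. One must therefore fix a class $\mathcal F$ of regression functions and require *honesty*, that is, coverage uniformly over $\mathcal F$. The bias-aware intervals of Donoho (1994), Armstrong and Kolesár (2018, 2020) and Imbens and Wager (2019) meet this requirement.

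The most demanding benchmark is then the *oracle length*: the smallest expected length at the true function $g$ among all honest procedures, including those designed with knowledge of $g$. Low (1997) determined its order. Armstrong and Kolesár (2018), building on Pratt (1961), found the honest confidence set of least expected measure at one given $g$. That set depends on $g$. Their argument also treats one null value at a time, so it neither imposes connectedness nor applies to bands. For monotone and convex classes, Cai et al. (2013) constructed intervals within a constant factor of the oracle length at every function. Their factor for monotone functions at the 95% level is 14.40. Dümbgen (2003) obtained sharp constants for bands over these two classes under a supremum criterion.

This paper makes three contributions.

First, we construct a bootstrap that supplies the oracle's knowledge (Theorem 3.1). It outputs a new sample and a known function. Up to a vanishing error in total variation, the sample is Gaussian, and its regression function is a small perturbation of the true one whenever the latter has a bounded second derivative. If the truth also has a bounded third derivative, as CGNZ assume, the known function *is* the regression function of the new sample.

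Second, we show that the oracle length is attained with constant one, simultaneously at all three times continuously differentiable interior members of any convex class of bounded curvature (Theorem 3.3). This holds for connected intervals and for bands, given a continuous variance function. Nonconvex classes and nonlinear targets are covered with a slightly enlarged benchmark (Theorem 3.2). For Gaussian errors of known variance, the constant is also one for the monotone and convex classes, at such smooth functions with positive slope or curvature (Theorem 3.4).

Third, we compare with existing intervals. At an interior point, the gain over RBC and prepivoted intervals at the MSE-optimal bandwidth, and over fixed-length bias-aware intervals, is unbounded as the curvature approaches its permitted maximum (Proposition 3.1). One may instead ask for validity along exactly those bounded-curvature sequences for which a given 95% RBC interval is valid. With Gaussian errors, the largest reduction in mean length is then 15%, and an explicit interval achieves it (Proposition 3.2).

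Redrawing a sufficient statistic is familiar from sample amplification (Axelrod et al., 2024). Related Gaussian decompositions underlie co-sufficient sampling (Barber and Janson, 2022) and data fission (Leiner et al., 2025). Our reduction to Gaussian errors is in the spirit of asymptotic equivalence (Brown and Low, 1996; Grama and Nussbaum, 2002), and the results exploit nonparametric superefficiency (Brown et al., 1997). The new step is to use such a randomization to move the truth onto the estimate, which lets us run an oracle rule without knowing anything about its form.

Section 2 explains the idea and Section 3 states the results. Section 4 treats regression-discontinuity (RD) designs and Section 5 concludes. Proofs are in the Appendix.

**Notation**

We identify a function with its vector of values at the design points when convenient. The Euclidean and operator norms are $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and ratios of vectors are taken coordinatewise. $\Phi$ and $\phi$ are the standard normal cdf and density, and TV is total variation distance. $\mathbb P_f$ and $\mathbb E_f$ refer to the actual model with regression function $f$, including auxiliary randomization. $\mathbb P_{f,s}$ and $\mathbb E_{f,s}$ refer to independent observations $Z_i\sim N(f(x_i),s_i^2)$. Constants $c,C>0$ do not depend on $n$ and may change between lines. We fix $\alpha\in(0,1/2)$.

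## 2 The Reverse Bootstrap in Nonparametric Regression

We observe $y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$, and want to cover a target $\theta(g)\in\mathbb R^q$. A *rule* $J$ maps the data, possibly with independent randomization, to a nonempty closed box $\prod_t[l_t,u_t]$. Infinite endpoints are allowed. Its length is $\operatorname{len}(J):=\nu(u-l)$, where $\nu$ is a norm that is monotone on the positive orthant and satisfies $\nu(1,\dots,1)=1$. Thus $q=1$ gives an interval. If $\theta(g)$ lists the values of $g$ on a grid, we get a simultaneous band, judged for instance by its average or maximal width.

The oracle length at noise levels $s=(s_1,\dots,s_n)$ is
$$L(g,\mathcal F,s,\alpha):=\inf\Big\{\mathbb E_{g,s}\operatorname{len}(J):\ \inf_{f\in\mathcal F}\mathbb P_{f,s}(\theta(f)\in J)\ge1-\alpha\Big\}.\tag{2.1}$$

Plugging an estimate of $g$ into a near-minimizer of (2.1) meets two obstacles. The estimate depends on the data, which destroys the coverage guarantee. The data distributions under $g$ and under its estimate are also far apart in TV, so the length guarantee is lost too. Sample splitting removes only the first obstacle.

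Both disappear if we change the data. Suppose for now that $y\sim\mathbb P_{f,s}$ with $s$ known. Let $P$ be the least squares projection, with weights $s_i^{-2}$, onto a space $V$ of smooth functions. Put $\hat\gamma:=Py$ and let $\varepsilon^*$ be an independent copy of $\varepsilon$. A residual bootstrap keeps the fit and redraws the errors, giving $\hat\gamma+\varepsilon^*$. We instead add the *observed* residuals to a bootstrap replicate of the fit:
$$y^*:=(y-\hat\gamma)+P(\hat\gamma+\varepsilon^*)=f+\zeta+\{(\varepsilon-P\varepsilon)+P\varepsilon^*\},\qquad\zeta:=P\varepsilon.\tag{2.2}$$
The Gaussian vectors $P\varepsilon$, $\varepsilon-P\varepsilon$ and $P\varepsilon^*$ are independent. Hence the term in braces is distributed as $\varepsilon$ and is independent of $\zeta$. For every $f$,
$$y^*\mid\zeta\ \sim\ \mathbb P_{f+\zeta,s},\qquad\hat\gamma=Pf+\zeta.\tag{2.3}$$

Given $\zeta$, the estimate is a constant and $y^*$ is an ordinary sample from $f+\zeta$ at the original noise level. If $f$ is very close to $V$, the new regression function $f+\zeta$ is very close to $\hat\gamma$, which we know.

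The price is the perturbation $\zeta$, of order $(\dim V/n)^{1/2}$ at each point. In a parametric problem this is as large as the interval itself, and indeed no interval for a normal mean is shortest everywhere (Pratt, 1961). Here intervals have length of order $n^{-2/5}$, and $\zeta$ can be made negligible.

## 3 Main Results

Section 3.1 gives the assumptions. Section 3.2 extends (2.3) to unknown error distributions. Section 3.3 constructs the intervals and bands, and Section 3.4 compares them with existing ones.

### 3.1 Setup and assumptions

The support $\mathbb S$ is $[0,1]$ or, for use in Section 4, a disjoint union of two closed unit intervals. We call these intervals *pieces*. Smoothness conditions and partitions apply to each piece separately. Fix $c_0>0$.

**Assumption 1** *The $x_i$ are nonrandom. Every subinterval of a piece with length $\ell\ge n^{-1/2}$ contains between $c_0n\ell$ and $n\ell/c_0$ of them.*

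**Assumption 2** *The $\varepsilon_i$ are independent, with mean zero, $\sigma_i^2:=\mathbb E\varepsilon_i^2\ge c_0$ and $\mathbb E\varepsilon_i^4\le1/c_0$.*

**Assumption 3** *The target $\theta$ is defined on bounded functions, and each coordinate satisfies $|\theta_t(f_1)-\theta_t(f_2)|\le2\|f_1-f_2\|_\infty$. The target, its dimension and the norm $\nu$ may depend on $n$.*

For i.i.d. regressors with a density bounded away from zero and infinity, Assumption 1 holds almost surely for large $n$. The results then apply conditionally on the design.

Let $\mathcal H(M)$ be the set of functions whose derivative is Lipschitz with constant $M$. Set $\eta:=n^{-1/120}$ and
$$\mathcal B:=\{r\in\mathcal H(1):\|r\|_\infty\le1,\ \|r'\|_\infty\le1\},\qquad\mathcal B_n:=\{\zeta\in\eta\mathcal B:\|\zeta\|_\infty\le\eta n^{-2/5}\}.$$
We call $g$ *interior* to $\mathcal F$ if $g+\delta\mathcal B\subset\mathcal F$ for some $\delta>0$. For $\mathcal F=\mathcal H(M)$ this means $\|g''\|_\infty<M$.

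### 3.2 The feasible reverse bootstrap

Let $m:=\lceil n^{2/7}\rceil$, $k:=\lceil n^{2/11}\rceil$ and $D:=\lceil n\eta\rceil$. Each draw below uses fresh randomness.

*Step 1 (normalization).* Divide each piece into $m$ equal cells. In cell $j$, let $y_{(j)}$ be the vector of outcomes. Let $Q_j$ be a matrix with rows $q_i'$ and two orthonormal columns that span the linear functions on the cell. With $\hat\varepsilon_i$ the within-cell least squares residuals, set $\hat\Sigma_j:=\sum_i\hat\varepsilon_i^2q_iq_i'$, and let $\hat\lambda_j$ be its largest eigenvalue. Draw $U_j$ uniformly from $\{D,\dots,2D-1\}$ and put $s_{(j)}^2:=(\lceil n\hat\lambda_j\rceil+U_j)/n$. Then draw $b_j\sim N(0,s_{(j)}^2I-\hat\Sigma_j)$ and $e_j\sim N(0,I)$, and set
$$y^\circ_{(j)}:=Q_j(Q_j'y_{(j)}+b_j)+s_{(j)}(I-Q_jQ_j')e_j.$$
Write $s_i:=s_{(j)}$ when $x_i$ is in cell $j$.

*Step 2 (reversal).* Let $V$ be the space of continuously differentiable quadratic splines with $k$ equal knot intervals per piece. Compute $\hat\gamma$ and $y^*$ as in (2.2), using $y^\circ$ in place of $y$, weights $s_i^{-2}$, and $\varepsilon_i^*\sim N(0,s_i^2)$.

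Let $\bar\sigma_i^2$ be $3\eta$ plus the largest error variance in the cell of $x_i$. Let $\mathcal S$ be the set of cellwise constant vectors $s$ such that $ns_i^2$ is an integer and $c_0\le s_i^2\le\bar\sigma_i^2$ for all $i$.

**Theorem 3.1** *Let Assumptions 1–2 hold and fix $M,A<\infty$. There are $C$ and $n_0$, depending only on $(c_0,M,A)$, such that the following hold for $n\ge n_0$ and every measurable $\psi$ with values in $[0,1]$.*

*(i) If $f\in\mathcal H(M)$, then*
$$\mathbb E_f\psi(s,\hat\gamma,y^*)\le\sup_{s\in\mathcal S,\ \gamma\in V,\ \zeta\in\mathcal B_n}\mathbb E_{f+\zeta,s}\,\psi(s,\gamma,Z)+Cn^{-1/22}.$$

*(ii) If $g\in\mathcal H(M)\cap C^3$ and $\|g'''\|_\infty\le A$, then*
$$\mathbb E_g\psi(s,\hat\gamma,y^*)\le\sup_{s\in\mathcal S,\ \gamma\in V\cap(g+\mathcal B_n)}\mathbb E_{\gamma,s}\,\psi(s,\gamma,Z)+Cn^{-1/22}.$$

*(iii) If the errors are Gaussian with known variances, Step 1 can be replaced by $y^\circ:=y$ and $s:=\sigma$. Then (i) and (ii) hold with $\mathcal S=\{\sigma\}$ and without the restriction to $\mathcal H(M)$.*

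Think of $\psi$ as the loss of a procedure that receives a guess $\gamma$ of the regression function. Part (i) says that a guarantee which holds whatever the guess survives the bootstrap. Part (ii) says that, at smooth functions, the procedure performs as if its guess were right. No continuity or other structure is required of the procedure.

### 3.3 Intervals and bands of oracle length

Fix a measurable rounding map $\gamma\mapsto[\gamma]$ from $V$ to a countable subset of $V$, with $\|\gamma-[\gamma]\|_\infty\le n^{-2}$. For each possible $s$ and each rounded $\gamma$, choose a rule $J_{s,\gamma}$ that is feasible in the definition of $L(\gamma,\mathcal F+\mathcal B_n,s,\alpha)$ and attains it to within $1/n$. This is a countable family of problems, none of which involves an unknown quantity.

Let $J^+$ be $J_{s,[\hat\gamma]}(y^*)$ with every endpoint moved outward by $\rho:=2\eta n^{-2/5}$. To control its length on rare events, we intersect it with a crude box. Let $\check f$ be the piecewise linear least squares fit to $y^*$, with weights $s_i^{-2}$, on $\lceil n^{1/5}\rceil$ equal cells per piece. Let $G$ be the box centered at $\theta(\check f)$ with half-widths $n^{-2/5}\log n$. Define
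$$CI_{rev}:=J^+\cap G,$$
where an empty intersection is replaced by a single point.

**Theorem 3.2** *Let Assumptions 1–3 hold and let $\mathcal F$ be any nonempty subset of $\mathcal H(M)$. There are $C$ and $n_0$, depending only on $(c_0,M,A)$, such that for $n\ge n_0$:*

*(i) $\inf_{f\in\mathcal F}\mathbb P_f(\theta(f)\in CI_{rev})\ge1-\alpha-Cn^{-1/22}$;*

*(ii) for every $g\in\mathcal F\cap C^3$ with $\|g'''\|_\infty\le A$,*
$$\mathbb E_g\operatorname{len}(CI_{rev})\le L(g,\mathcal F+3\mathcal B_n,\bar\sigma,\alpha)+C\eta n^{-2/5}.$$

The class need not be convex, and the target need not be linear. For example, the theorem applies to the maximum of a unimodal function in $\mathcal H(M)$. For convex classes and point evaluations, the enlargement of the class and of the noise can be removed. This is our main result.

**Theorem 3.3** *Let Assumptions 1–2 hold, with $\sigma_i=\sigma(x_i)$ for a continuous function $\sigma$. Let $\mathcal F\subset\mathcal H(M)$ be convex. Let $\theta(f)$ list the values of $f$ at finitely many points, which may depend on $n$ and may lie on the boundary. For every $g\in C^3$ interior to $\mathcal F$:*

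*(i) whatever the error distribution,*
$$\limsup_{n\to\infty}\frac{\mathbb E_g\operatorname{len}(CI_{rev})}{L(g,\mathcal F,\sigma,\alpha)}\le1;$$

*(ii) any rules $J_n$ with $\liminf_n\inf_{f\in\mathcal F}\mathbb P_{f,\sigma}(\theta(f)\in J_n)\ge1-\alpha$ satisfy*
$$\liminf_{n\to\infty}\frac{\mathbb E_{g,\sigma}\operatorname{len}(J_n)}{L(g,\mathcal F,\sigma,\alpha)}\ge1.$$

The procedure $CI_{rev}$ does not depend on $g$, on $\sigma$ or on the error distribution, whereas the competitors in (ii) may use all three. With Gaussian errors it is therefore asymptotically shortest at all these functions at once. No other kernel, bandwidth selector, bias correction or bootstrap can improve on it to first order at any of them while remaining honest.

For Gaussian errors of known variance, a shape restriction can replace the curvature bound.

**Theorem 3.4** *Let Assumptions 1–2 hold with $\mathbb S=[0,1]$ and Gaussian errors of known variances. Let $\theta(f)=f(x)$ for a fixed $x\in(0,1)$. Let $\mathcal F$ be the class of all nondecreasing functions, or of all convex functions. There is an interval $CI$ with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F$ such that*
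$$\mathbb E_g\operatorname{len}(CI)/L(g,\mathcal F,\sigma,\alpha)\to1$$
*for every $g\in C^3$ with $g'>0$ on $[0,1]$ in the first case, or $g''>0$ on $[0,1]$ in the second.*

### 3.4 Efficiency considerations

At linear functions, fixed-length bias-aware intervals are already close to the oracle (Armstrong and Kolesár, 2018). At curved functions they can be far from it.

**Proposition 3.1** *Let Assumptions 1–2 hold, $\mathbb S=[0,1]$ and $\theta(f)=f(x)$ with $x\in(0,1)$. For every $g\in\mathcal H(M)\cap C^2$,*
$$\limsup_{n\to\infty}n^{2/5}L(g,\mathcal H(M),\sigma,\alpha)\le C\,(M-|g''(x)|)^{1/5},$$
*where $C$ depends only on $c_0$ and $\alpha$.*

An honest fixed-length interval has length at least $cn^{-2/5}$, by Lemma B.2 applied at $g=0$. At the MSE-optimal bandwidth, RBC and prepivoted intervals have length proportional to $|g''(x)|^{1/5}n^{-2/5}$. Under the conditions of Theorem 3.3, the asymptotic length of $CI_{rev}$ relative to each of these thus tends to zero as $|g''(x)|\uparrow M$.

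A user of RBC may prefer not to specify $M$, and may ask only for an interval that works whenever RBC works. This question has an explicit answer.

Fix $x\in[0,1]$ and $h:=n^{-1/5}$. Consider $\hat\theta=\sum_iw_iy_i$ with nonrandom weights, and put $v_n^2:=\sum_iw_i^2\sigma_i^2$. Assume that
$$\sum_i\{nhw_i-\kappa((x_i-x)/h)\}^2=o(nh),\qquad v_n^2\ge c/(nh),\tag{3.1}$$
for a bounded, piecewise continuous function $\kappa$ with compact support. This is the usual equivalent-kernel representation of RBC weights for a regressor with a positive continuous density. Assume also that $\hat v/v_n\to_p1$ along every sequence of regression functions with uniformly bounded second derivatives.

Call such a sequence *covered* if the coverage of $\hat\theta\pm\Phi^{-1}(1-\alpha/2)\hat v$ tends to $1-\alpha$ along it. Let $\tilde\theta$ be the local quadratic estimate at $x$ with uniform kernel and bandwidth $n^{-1/7}$, plus independent $N(0,n^{-5/6})$ noise. With $z:=\Phi^{-1}(1-\alpha)$, set
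$$CI^\circ:=[\min(\tilde\theta,\hat\theta-z\hat v),\ \max(\tilde\theta,\hat\theta+z\hat v)],\qquad\mu_\alpha:=2\{(1-\alpha)z+\phi(z)\}.$$
This is Pratt's (1961) interval with an estimated guess. Yu and Hoff (2018) similarly estimate the guess from other groups in a multigroup problem.

**Proposition 3.2** *Let Assumptions 1–2 and the conditions above hold, with a continuous variance function. Let $g\in C^3$ be covered as a constant sequence.*

*(i) The coverage of $CI^\circ$ tends to $1-\alpha$ along every covered sequence. At $g$, $\operatorname{len}(CI^\circ)/v_n$ has a limit distribution with mean $\mu_\alpha$.*

*(ii) Suppose the errors are Gaussian and $J_n$ has coverage at least $1-\alpha-o(1)$ along every covered sequence. Then $\liminf_n\mathbb E_g\operatorname{len}(J_n)/v_n\ge\mu_\alpha$, and any limit distribution of $\operatorname{len}(J_n)/v_n$ at $g$ has mean at least $\mu_\alpha$.*

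At the 95% level, $\mu_\alpha/\{2\Phi^{-1}(0.975)\}=0.850$. CGNZ report length ratios of 0.83 and 0.84 relative to RBC for the Epanechnikov and triangular kernels. Those gains, which are valid at fixed smooth functions, must therefore cost coverage along some bounded-curvature sequence for which RBC is valid. A 15% gain need not.

## 4 Oracle Length in (Sharp) Regression-Discontinuity Designs

Let $\mathbb S$ be the disjoint union of $[-1,0]$ and $[0,1]$. A regression function is now a pair $g=(g_0,g_1)$. The treatment effect at the cutoff is $\theta(g)=g_1(0)-g_0(0)$; see Hahn et al. (2001). This target satisfies Assumption 3. The reverse bootstrap runs separately on each side, and the oracle rule uses both sides jointly.

**Corollary 4.1** *Let Assumptions 1–2 hold and let $\mathcal F\subset\mathcal H(M)$ be convex. Then $CI_{rev}$ covers $g_1(0)-g_0(0)$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal F$. If the variance function is continuous on each piece, both conclusions of Theorem 3.3 hold at every $g$ interior to $\mathcal F$ with $g_0,g_1\in C^3$.*

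The variance and the curvature may jump at the cutoff. Unlike the local linear bootstrap of CGNZ, the procedure needs no boundary modification, because it never tries to reproduce the bias of an estimator.

## 5 Conclusion

Bias correction uses an extra derivative to obtain validity. We have used the same derivative to obtain efficiency, while validity rests on the prescribed class alone. For convex classes of bounded curvature and Gaussian errors, being told a smooth interior regression function has no first-order value for the expected length of an honest interval or band.

The result has limits. Efficiency is not claimed at rough functions, and the lower bound is proved for Gaussian errors. The remainder bounds decrease slowly, and we make no claim about small samples. The rules $J_{s,\gamma}$ are not explicit, and computing them is left open. Theorem 3.1 does apply to any tractable family of rules used in their place.

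# Appendix

## A Proof of the Main Results

Throughout, $n$ is sufficiently large. We repeatedly use the bound $\mathrm{TV}(\mathbb P_{f_1,s},\mathbb P_{f_2,s})\le\|(f_1-f_2)/s\|/2$.

### A.1 Proof of Theorem 3.1

*Analysis of Step 1.* Fix $f\in\mathcal H(M)$. For cell $j$, let $\Sigma_j:=\sum_i\sigma_i^2q_iq_i'$, with largest eigenvalue $\lambda_j$. Since $\sum_iq_iq_i'=I$, this eigenvalue lies between the smallest and largest variances in the cell. Lemma B.1(i) gives $\|q_i\|^2\le Cm/n$.

Put $d_j:=(I-Q_jQ_j')f_{(j)}$. On the cell, $f$ is within $Cm^{-2}$ of a line, so $\|d_j\|^2\le Cnm^{-5}\le C$. Hence $\Delta_j:=\hat\varepsilon_{(j)}-\varepsilon_{(j)}=d_j-Q_jQ_j'\varepsilon_{(j)}$ satisfies $\mathbb E\|\Delta_j\|^2\le C$. Also $\mathbb E\|\varepsilon_{(j)}\|^2\le Cn/m$. By Cauchy–Schwarz and the fourth moment bound,
$$\mathbb E\|\hat\Sigma_j-\Sigma_j\|\le\frac{Cm}{n}\,\mathbb E\big[\|\Delta_j\|(\|\Delta_j\|+2\|\varepsilon_{(j)}\|)\big]+\mathbb E\Big\|\sum_i(\varepsilon_i^2-\sigma_i^2)q_iq_i'\Big\|\le C\sqrt{m/n}.\tag{A.1}$$

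We make three replacements and bound the effect of each on the law of $(s,y^\circ)$.

(a) Replace $(\hat\lambda_j,\hat\Sigma_j)$ by $(\lambda_j,\Sigma_j)$. Given the data, the law of $s_{(j)}$ changes by at most $(n\|\hat\Sigma_j-\Sigma_j\|+1)/D$ in TV. At a value of $s_{(j)}$ that is possible under both versions, both covariance matrices of $b_j$ are at least $\eta I$. By Pinsker's inequality, the two laws of $b_j$ then differ by at most $C\|\hat\Sigma_j-\Sigma_j\|/\eta$. Summing over cells and using (A.1), the total cost is at most $C\eta^{-1}m\sqrt{m/n}$. After this replacement, $s$ is independent of the data and lies in $\mathcal S$.

(b) Condition on $s$ and replace the $\varepsilon_i$ by independent $N(0,\sigma_i^2)$ variables. The errors enter cell $j$ only through $\sum_iq_i\varepsilon_i+b_j$. For a Borel set $B\subset\mathbb R^2$, differentiating the Gaussian density shows that $t\mapsto\mathbb P(t+b_j\in B)$ has third derivatives bounded by $C\eta^{-3/2}$. Following Lindeberg, replace the errors one at a time and expand to third order. The first two moments match, so the cost in cell $j$ is at most $C\eta^{-3/2}\sum_i\|q_i\|^3\le C\eta^{-3/2}\sqrt{m/n}$. The cells are independent, so the total cost is at most $C\eta^{-3/2}m\sqrt{m/n}$.

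(c) Now $y^\circ_{(j)}\mid s\sim N(f_{(j)}-d_j,s_{(j)}^2I)$. Removing the $d_j$ costs at most $C\sqrt n\,m^{-2}$.

The three costs sum to at most $Cn^{-1/14+1/80}\le Cn^{-1/22}$. Applying Step 2 cannot increase TV. We may therefore assume that $s\in\mathcal S$ and $y^\circ\mid s\sim\mathbb P_{f,s}$. In case (iii) this holds exactly, for every $f$.

*Analysis of Step 2.* Conditionally on $s$, (2.3) applies. By Lemma B.1, with probability at least $1-1/n$,
$$\|\zeta^{(a)}\|_\infty\le Ck^a\sqrt{k\log n/n},\qquad a=0,1,2.$$
On this event, $n^{2/5}\|\zeta\|_\infty\le Cn^{-1/110}\sqrt{\log n}$, and both derivatives are at most $Cn^{-1/22}\sqrt{\log n}$. Thus $\zeta\in\frac12\mathcal B_n$. Conditioning on $(s,\zeta)$ proves (i).

For (ii), we use the standard spline approximation bound: some $v\in V$ satisfies $\|g-v\|_\infty\le Ck^{-3}\|g'''\|_\infty$ (de Boor, 2001, Chapter XII). Since $P$ is an orthogonal projection in the weighted norm,
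$$\max\{\|(g-Pg)/s\|,\ \|(Pg-v)/s\|\}\le\|(g-v)/s\|\le C\sqrt n\,k^{-3}\le Cn^{-1/22}.\tag{A.2}$$
By (2.3), the conditional law of $y^*$ is therefore within $Cn^{-1/22}$ of $\mathbb P_{\hat\gamma,s}$.

It remains to locate $\hat\gamma$. By (A.2) and Lemma B.1(i), $\|Pg-g\|_\infty\le Ck^{-5/2}$. On each knot interval, apply the derivative bound of Lemma B.1(i) to the difference between $Pg$ and a quadratic Taylor polynomial of $g$. This gives $\|(Pg-g)^{(a)}\|_\infty\le Ck^{a-5/2}$ for $a\le2$, so $Pg-g\in\frac12\mathcal B_n$. Hence $\hat\gamma-g=(Pg-g)+\zeta\in\mathcal B_n$ with probability at least $1-1/n$. Conditioning on $(s,\zeta)$ proves (ii). ∎

### A.2 Proof of Theorem 3.2

When applying Theorem 3.1, we integrate out any randomization used by the rules.

(i) Take for $\psi$ the indicator that $\theta(f)\notin CI_{rev}$. Fix $s\in\mathcal S$, $\gamma\in V$ and $\zeta\in\mathcal B_n$, and work under $\mathbb P_{f+\zeta,s}$. The rule $J_{s,[\gamma]}$ covers $\theta(f+\zeta)$ with probability at least $1-\alpha$. When it does, $J^+$ covers $\theta(f)$, by Assumption 3.

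On each cell defining $\check f$, the function $f+\zeta$ is within $Cn^{-2/5}$ of a line. Lemma B.1(i) then bounds the bias of $\check f$ by $Cn^{-2/5}$. Lemma B.1(ii) bounds its stochastic part by $Cn^{-2/5}\sqrt{\log n}$ with probability at least $1-1/n$. On that event $\theta(f)\in G$. Theorem 3.1(i) gives the claim.

(ii) Fix $s\in\mathcal S$ and $\gamma\in V\cap(g+\mathcal B_n)$, so that $[\gamma]-g\in2\mathcal B_n$. Let $J$ have coverage at least $1-\alpha$ over $\mathcal F+3\mathcal B_n$ at noise $\bar\sigma$. Given data at noise $s$, subtract $[\gamma]-g$ and add independent Gaussian noise to reach the level $\bar\sigma$. Then apply $J$ and move its endpoints outward by $2\rho$.

Because $\mathcal B_n$ is convex and symmetric, this rule has coverage at least $1-\alpha$ over $\mathcal F+\mathcal B_n$. Its expected length at $[\gamma]$ is at most $\mathbb E_{g,\bar\sigma}\operatorname{len}(J)+4\rho$. Hence
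$$L([\gamma],\mathcal F+\mathcal B_n,s,\alpha)\le L(g,\mathcal F+3\mathcal B_n,\bar\sigma,\alpha)+4\rho.$$

For $T>0$, apply Theorem 3.1(ii) to $\psi=\min\{\operatorname{len}(J^+)/T,1\}$. Since $\mathrm{TV}(\mathbb P_{\gamma,s},\mathbb P_{[\gamma],s})\le Cn^{-3/2}$, we obtain
$$\mathbb E_g\min\{\operatorname{len}(J^+),T\}\le L(g,\mathcal F+3\mathcal B_n,\bar\sigma,\alpha)+6\rho+n^{-1}+CTn^{-1/22}.\tag{A.3}$$
Take $T=2n^{-2/5}\log n=\operatorname{len}(G)$, and note that $\operatorname{len}(CI_{rev})\le\min\{\operatorname{len}(J^+),T\}$. ∎

### A.3 Proof of Theorem 3.3 and Corollary 4.1

The coverage claim of the corollary is Theorem 3.2(i). In both results $\theta$ is linear, and Lemma B.2 gives $L(g,\mathcal F,\sigma,\alpha)\ge cn^{-2/5}$.

(i) Let $g+\delta\mathcal B\subset\mathcal F$ and put $t:=\max\{3\eta/\delta,\ \max_i\bar\sigma_i/\sigma_i-1\}$. Uniform continuity of $\sigma$ on each piece gives $t\to0$. For $f\in\mathcal F$ and $\zeta\in3\mathcal B_n$, convexity yields
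$$f^\dagger:=g+\frac{f+\zeta-g}{1+t}=\frac{f+t(g+\zeta/t)}{1+t}\in\mathcal F.$$

Given $Z\sim\mathbb P_{f+\zeta,\bar\sigma}$, form $g+(Z-g)/(1+t)$. Its standard deviations are at most $\sigma_i$, so adding independent Gaussian noise produces a sample from $\mathbb P_{f^\dagger,\sigma}$. Apply any rule that is honest over $\mathcal F$, and dilate its output about $\theta(g)$ by the factor $1+t$. The result covers $\theta(f+\zeta)$ with probability at least $1-\alpha$. The transformation maps $g$ to itself, so
$$L(g,\mathcal F+3\mathcal B_n,\bar\sigma,\alpha)\le(1+t)L(g,\mathcal F,\sigma,\alpha).\tag{A.4}$$
Theorem 3.2(ii) now proves (i).

(ii) Let $J_n$ have noncoverage at most $\alpha_n$ over $\mathcal F$, where $\alpha\le\alpha_n\le\bar\alpha<1/2$ and $\alpha_n\to\alpha$. We convert it into a rule with noncoverage at most $\alpha$ at negligible cost. Fix an odd $R$ with $\exp\{-2R(1/2-\bar\alpha)^2\}\le\alpha/2$.

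Let $Z\sim\mathbb P_{f,\sigma}$, and let $\xi_1,\dots,\xi_R$ be independent draws from $\mathbb P_{0,\sigma}$, with average $\bar\xi$. A covariance calculation shows that the vectors
$$g+R^{-1/2}(Z-g)+\xi_r-\bar\xi,\qquad r=1,\dots,R,$$
are independent samples at noise $\sigma$ from $g+R^{-1/2}(f-g)\in\mathcal F$. Apply $J_n$ to each, and dilate the outputs about $\theta(g)$ by $\sqrt R$. Let $J_n'$ be the box formed by the coordinatewise medians of their lower and upper endpoints.

The box $J_n'$ covers $\theta(f)$ whenever a majority of the $R$ boxes do. By Hoeffding's inequality, its noncoverage is at most $\alpha/2$. Each of its widths is at most the sum of the corresponding $R$ widths. Thus $\mathbb E_{g,\sigma}\operatorname{len}(J_n')\le R^{3/2}\mathbb E_{g,\sigma}\operatorname{len}(J_n)$.

Use $J_n'$ with probability $p_n:=2(\alpha_n-\alpha)/\alpha\to0$, and $J_n$ otherwise. This mixture has noncoverage at most $\alpha$, so
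$$L(g,\mathcal F,\sigma,\alpha)\le(1+p_nR^{3/2})\,\mathbb E_{g,\sigma}\operatorname{len}(J_n).\tag{A.5}$$
This proves (ii). ∎

### A.4 Proof of Theorem 3.4

Construct $J^+$ from the bootstrap of Theorem 3.1(iii). The proofs of (A.3)–(A.5) then apply with $\bar\sigma=\sigma$. They use no curvature bound on $\mathcal F$, and $g$ is interior to $\mathcal F$. Only the box $G$ must be replaced.

In the monotone case, let $h:=n^{-1/3}$, and let $\hat l$ and $\hat u$ be the averages of the $y_i$ over $[x-h,x)$ and $(x,x+h]$. In the convex case, let $h:=n^{-1/5}$ and take $\hat l,\hat u$ from Lemma B.3. Put $r_n:=(nh)^{-1/2}$.

In both cases $\mathbb E_f\hat l\le f(x)\le\mathbb E_f\hat u$ on $\mathcal F$, and the standard deviations are $O(r_n)$. So $G:=[\hat l-r_n\log n,\hat u+r_n\log n]$ has uniform coverage tending to one. By the argument of A.2(i), $CI:=J^+\cap G$ is asymptotically honest.

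Under $g$, the variable $\hat u-\hat l$ is Gaussian with mean and standard deviation $O(r_n)$. With $T:=3r_n\log n$,
$$\mathbb E_g\operatorname{len}(CI)\le\mathbb E_g\min\{\operatorname{len}(J^+),T\}+\mathbb E_g\big[\operatorname{len}(G)\mathbb I_{\{\operatorname{len}(G)>T\}}\big].$$
The last term is $o(r_n)$. By (A.3) and (A.4), the first is at most $(1+o(1))L(g,\mathcal F,\sigma,\alpha)+o(r_n)$. Lemma B.2 gives $L(g,\mathcal F,\sigma,\alpha)\ge cr_n$. This proves the upper bound on the ratio, and (A.5) proves the lower bound. ∎

### A.5 Proof of Proposition 3.1

By symmetry, assume $g''(x)\ge0$. For every $f\in\mathcal H(M)$, the function $M(\cdot-x)^2/2-f$ is convex and equals $-f(x)$ at $x$. Apply Lemma B.3, with $h=an^{-1/5}$, to the data $M(x_i-x)^2/2-Z_i$.

Move $\hat l$ down and $\hat u$ up by $\Phi^{-1}(1-\alpha/2)$ standard deviations, and change signs. This gives an interval for $f(x)$ that is honest over $\mathcal H(M)$. Its expected length at $g$ is at most
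$$Cn^{-2/5}\{a^2(M-g''(x)+o(1))+a^{-1/2}\}.$$
Let $n\to\infty$ and take the infimum over $a>0$. ∎

### A.6 Proof of Proposition 3.2

By (3.1), $v_n$ is of exact order $n^{-2/5}$ and $\max_i|w_i|=o(v_n)$. Lyapunov's theorem gives $\sum_iw_i\varepsilon_i/v_n\to_dW\sim N(0,1)$. Hence a sequence $f_n$ with bounded second derivatives is covered if and only if $\sum_iw_if_n(x_i)-f_n(x)=o(v_n)$.

(i) By Lemma B.1(i), the local quadratic estimate has standard deviation $O(n^{-3/7})$. This is of smaller order than the standard deviation $n^{-5/12}$ of the added noise. Replacing that estimate by its mean therefore changes the joint law of $(y,\tilde\theta)$ by $o(1)$ in TV, and makes $\tilde\theta$ independent of $y$.

The interval misses $f_n(x)$ in two ways:

- $\tilde\theta>f_n(x)$ and $\hat\theta-z\hat v>f_n(x)$;
- $\tilde\theta<f_n(x)$ and $\hat\theta+z\hat v<f_n(x)$.

Along a covered sequence, each event involving $\hat\theta$ has probability tending to $\alpha$. The two events involving $\tilde\theta$ have probabilities summing to one. So the noncoverage tends to $\alpha$.

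At $g$, the bias of $\tilde\theta$ is $O(n^{-3/7})$, so $\tilde\theta-g(x)=o_p(v_n)$. Thus $\operatorname{len}(CI^\circ)/v_n\to_d(z+W)_++(z-W)_+$, which has mean $\mu_\alpha$.

(ii) The vector $r^0_i:=\sigma_i^2w_i/v_n$ satisfies $\sum_iw_ir_i^0=v_n$ and $\|r^0/\sigma\|=1$. We approximate it by a smooth function for which $\hat\theta$ is unbiased.

Fix a small $\epsilon>0$. Choose a smooth $\kappa_\epsilon$ that vanishes near zero and is within $\epsilon$ of $\kappa$ outside finitely many intervals of total length $\epsilon^2$. Its values and support can be bounded independently of $\epsilon$. With $\chi$ the bump function of Lemma B.2, set
$$r^1:=\frac{\sigma^2(x)}{nhv_n}\,\kappa_\epsilon\Big(\frac{\cdot-x}{h}\Big),\qquad r^2:=v_n\,\chi\Big(\frac{\cdot-x}{\epsilon^2h}\Big).$$
For fixed $\epsilon$, both functions have second derivatives bounded in $n$. Assumption 1, (3.1) and continuity of $\sigma$ give $\|r^1-r^0\|+\|r^2\|\le C\epsilon$.

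Since $\|w\|\le Cv_n$, there is $a_n=1+O(\epsilon)$ such that $r:=a_nr^1+r^2$ satisfies
$$\sum_iw_ir(x_i)=v_n=r(x),\qquad\|r/\sigma\|\le1+C\epsilon.$$
So $g+ur$ is a covered sequence for each fixed $u\in\mathbb R$. The Neyman–Pearson lemma gives
$$\mathbb P_g(g(x)+uv_n\in J_n)\ge\Phi(z-(1+C\epsilon)|u|)-o(1).$$
Integrate over $|u|\le K$, apply Fatou's lemma, and let $\epsilon\downarrow0$. This yields
$$\liminf_n\mathbb E_g\min\{\operatorname{len}(J_n)/v_n,2K\}\ge\int_{-K}^K\Phi(z-|u|)\,du.$$
The right side increases to $\mu_\alpha$ as $K\to\infty$, which proves both claims. ∎

## B Auxiliary Results

Assumptions 1–2 are maintained.

**Lemma B.1** *(i) Let $p$ be a polynomial of degree at most two on a subinterval $E$ of a piece, of length $\ell\ge5n^{-1/2}$. Then*
$$\sup_Ep^2\le\frac C{n\ell}\sum_{x_i\in E}p(x_i)^2,\qquad\sup_E|p^{(a)}|\le C\ell^{-a}\sup_E|p|\quad(a=1,2).$$

*(ii) Divide each piece into $N\le\sqrt n/5$ equal cells. Let $\mathcal W$ be a linear space of functions that are polynomials of degree at most two on each cell. Let $\xi\sim\mathbb P_{0,s}$ with $c\le s_i\le C$, and let $\zeta$ be its projection onto $\mathcal W$ with weights $s_i^{-2}$. Then $\|\zeta\|_\infty\le C\sqrt{N\log n/n}$ with probability at least $1-1/n$.*

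*Proof.* (i) Split $E$ into five equal parts. In the first, third and fifth, choose the design point that minimizes $|p|$. By Assumption 1, $p^2$ at each chosen point is at most $5(c_0n\ell)^{-1}\sum_{x_i\in E}p(x_i)^2$. The three points are at least $\ell/5$ apart, so Lagrange interpolation gives both bounds.

(ii) By (i), $\operatorname{Var}\zeta(t)=\sup\{v(t)^2:v\in\mathcal W,\ \|v/s\|\le1\}\le CN/n$. The supremum of $|\zeta|$ on a cell is at most a constant times its maximum at three equally spaced points of the cell. Apply a Gaussian tail bound to these at most $6N$ values. ∎

**Lemma B.2** *Suppose each coordinate of $\theta$ is a point evaluation or the RD effect, and $g$ is interior to $\mathcal F$. Then $L(g,\mathcal F,\sigma,\alpha)\ge cn^{-2/5}$. In the monotone case of Theorem 3.4, $L(g,\mathcal F,\sigma,\alpha)\ge cn^{-1/3}$.*

*Proof.* Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For a coordinate that evaluates at $t$, put $r:=cn^{-2/5}\chi(n^{1/5}(\cdot-t))$ on the piece containing $t$, and $r:=0$ elsewhere. For the RD effect, use the cutoff in the right piece. For small $c$, independent of $t$, we have $g+r\in\mathcal F$ and $\|r/\sigma\|\le1-2\alpha$.

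Under $\mathbb P_{g,\sigma}$, that coordinate of an honest box contains both $\theta_t(g)$ and $\theta_t(g+r)$ with probability at least $(1-2\alpha)/2$. Every coordinate therefore has expected width at least $cn^{-2/5}$. Jensen's inequality and the monotonicity of $\nu$ give the first claim. For the second, use $r:=cn^{-1/3}\chi(n^{1/3}(\cdot-x))$, whose slope is below $\min g'$ for small $c$. ∎

**Lemma B.3** *Let $x\in(0,1)$, $h\ge n^{-1/2}$ and $[x-2h,x+4h]\subset[0,1]$. There are linear statistics $\hat l,\hat u$, with standard deviations at most $C(nh)^{-1/2}$, such that $\mathbb E_f\hat l\le f(x)\le\mathbb E_f\hat u$ for every convex $f$. For $f\in C^2$, their biases are at most $Ch^2\sup_{[x-2h,x+4h]}|f''|$ in absolute value. The constant depends only on $c_0$.*

*Proof.* Let $T_{ij}$ be the value at $x$ of the line through $(x_i,y_i)$ and $(x_j,y_j)$. Define $\hat u$ as the average of $T_{ij}$ over $x_i\in[x-2h,x-h]$ and $x_j\in[x+h,x+2h]$. Define $\hat l$ as the average over $x_i\in[x+h,x+2h]$ and $x_j\in[x+3h,x+4h]$.

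A chord of a convex function lies above the function between its endpoints, and its extension lies below the function outside them. This gives the two inequalities. Each statistic puts weights $O(1/(nh))$ on $O(nh)$ observations and reproduces linear functions. The variance bound follows, and Taylor's theorem gives the bias bound. ∎
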